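# Robust Wrapper Selection Is NEXP-Complete for Tree Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dalvi, Bohannon and Sha define the robustness of an XPath wrapper as the probability that it survives a random edit of the page, and they select the most robust wrapper from a list of candidates. We ask how close any method can come to the best wrapper. Our wrappers are tree patterns: XPaths built from child steps, descendant steps, predicates and wildcards. Pages may have any depth and any number of labels. The change model deletes each node with one particular tag with a fixed rational probability in $(0,1)$.

For every $\varepsilon>0$, given one training page with $n$ nodes, it is NEXP-hard to tell whether some wrapper never breaks or every wrapper that fits the page has robustness at most $2^{-n^{1-\varepsilon}}$. The exact decision problem is NEXP-complete, and copying the page into the wrapper achieves approximation ratio $2^{O(n)}$. So, with no complexity assumption, this trivial method is optimal in polynomial time up to a factor $n^{\varepsilon}$ in the exponent. We also construct pages on which a wrapper that never breaks exists, but beating $2^{-n^{1-\varepsilon}}$ takes $2^{n^{\Omega(1)}}$ descendant steps. With two training pages, the lower bounds extend to wrappers that use child positions.

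## 1. INTRODUCTION

A wrapper is a query that locates a piece of data in a web page. Suppose a shop page has several boxes, and we want the one that holds the current offer. Both of these XPaths might select it:

$$W_1\equiv\texttt{/html/body/div[p/b/price]}\qquad W_2\equiv\texttt{//div[.//price]}$$

If the site drops the `b` tag, only $W_2$ keeps working. Dalvi, Bohannon and Sha [7] made such comparisons quantitative. They model a page change as a random tree edit, and define the *robustness* of a wrapper as the probability that it works afterwards. Their system enumerates minimal wrappers that fit the training pages, estimates the robustness of each by sampling, and returns the winner.

**Wrapper Selection Problem** The winner need not be the most robust wrapper, and the enumeration can be long. One would like to search for the best wrapper directly, and [7] proposes combining generation with evaluation as future work. The obstacle proved there is that computing the robustness of a *given* wrapper is #P-hard. Sampling gets around that obstacle, since it easily tells a reliable wrapper from a fragile one.

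We show that selection is much harder than evaluation. This holds even with a single training page, where a fitting wrapper is easy to find.

**Wrappers as Proofs** Descendant steps allow an exponentially large wrapper to match a small page. Such a wrapper can store an exponentially long table. We build pages on which every robust wrapper must store a table, and on which the random deletions act as the coins of a verifier that inspects it. A robust wrapper then encodes a probabilistically checkable proof.

**Contributions** Our results concern tree patterns, on pages of unrestricted depth and alphabet. Nodes with one designated tag are deleted independently with a fixed rational probability $\delta\in(0,1)$, and nothing else changes. A wrapper is *effective* if it selects exactly the target on the training page, and *perfect* if it does so after every possible change. For every fixed $\varepsilon\in(0,1)$ we prove the following.

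1. It is NEXP-hard to distinguish pages with a perfect wrapper from pages on which every effective wrapper has robustness at most $2^{-n^{1-\varepsilon}}$ (Theorem 2).
2. This is nearly the strongest possible statement. The decision problem is in NEXP, and ratio $2^{O(n)}$ is achievable in polynomial time (Theorem 1).
3. Some pages have a perfect wrapper, although every effective wrapper with robustness above $2^{-n^{1-\varepsilon}}$ has $2^{n^{\Omega(1)}}$ descendant steps (Theorem 3).
4. Beating $2^{-n^{1-\varepsilon}}$ is NP-hard even when a perfect wrapper with at most $n$ nodes and only child steps is promised (Theorem 4).
5. With two training pages, these lower bounds also hold for wrappers with positions such as `td[2]` (Theorem 5).

**Outline** Section 2 defines the problem and gives the upper bounds. Section 3 encodes tables as patterns, and Section 4 combines many tests into one page. Section 5 proves the lower bounds. Section 6 covers related work and Section 7 concludes.

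## 2. WRAPPER SELECTION FRAMEWORK

**Pages** A page is a labeled ordered tree, and a forest is a list of such trees. We write $\lambda(F)$ for the tree with root label $\lambda$ and children forest $F$. We write $z^k(F)$ for $F$ placed under a path of $k$ nodes labeled $z$. Roots have depth 1, and $|F|$ is the number of nodes of $F$.

**Change Model** Fix a rational $\delta\in(0,1)$ and a label $d$. The random forest $\pi(F)$ is obtained by deleting each node labeled $d$ independently with probability $\delta$. The children of a deleted node take its place. For $\delta=1/2$ this is the model used in the #P-hardness proof of [7]. Note that $F$ itself is an outcome of $\pi(F)$.

**Patterns** A *pattern* is a rooted tree. Each node has a label or the wildcard $*$, and an *axis*, either `/` or `//`. Nodes with axis `//` are *descendant steps*. An *embedding* into a forest $F$ is a map on nodes, not necessarily injective, with these properties:

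- It preserves every label other than $*$.
- It sends a node with axis `/` to a child of its parent's image, and a node with axis `//` to a proper descendant of that image.
- It sends the root to a root of $F$ if the root's axis is `/`. A root with axis `//` may go anywhere.

We write $F\models q$ if $q$ embeds in $F$. The *subpattern* $q_v$ consists of $v$, with its axis, and all its descendants. The *branches* of $v$ are the subpatterns at its children.

**Wrappers** A wrapper $w$ is a pattern with an output node, and $w(F)$ is the set of images of that node over all embeddings. Given a page $X$ with target node $x$, we call $w$ *effective* if $w(X)=\{x\}$. Define

$$Rob(w)=\Pr[x\in w(\pi(X))],\qquad Rob^{=}(w)=\Pr[w(\pi(X))=\{x\}].$$

The first quantity corresponds to the Boolean test in [7, Section 6]. The second also penalizes extra answers. A wrapper is *perfect* if $Rob^{=}(w)=1$, which implies that it is effective. Since $Rob^{=}\le Rob$, all our lower bounds hold for both measures.

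**THEOREM 1.** *Let $X$ be a page with $n$ nodes and a target $x$.*

*(a) In polynomial time one can decide whether an effective wrapper exists and, if so, find one with $Rob^{=}\ge(1-\delta)^n$.*

*(b) For either measure, deciding whether some effective wrapper has robustness at least a given rational is in NEXP.*

PROOF. (a) Let $w_X$ be $X$ itself, with all axes `/` and output $x$. If $x'\in w_X(X)$, composing embeddings shows that every wrapper that selects $x$ also selects $x'$. So $w_X$ is effective if any wrapper is. Wrappers can be evaluated in polynomial time by dynamic programming. Finally, $\pi(X)=X$ with probability at least $(1-\delta)^n$.

(b) An effective wrapper has height at most $n$ and uses only labels of $X$. Call a branch a *side branch* if it does not contain the output. Consider each wrapper node $v$ and each node $u$ of each outcome of $\pi(X)$. If some side branch of $v$ fails in the children forest of $u$, mark one such branch. Then remove all unmarked side branches.

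By induction from the leaves, the condition "all side branches of $v$ hold under $u$" is unchanged for every remaining $v$ and every $u$. So the answers on all outcomes are unchanged. Each node now has at most $n2^n+1$ children, and the wrapper has $2^{O(n^2)}$ nodes. We can guess it and evaluate it on all outcomes. □

## 3. PATTERNS AS TABLES

Fix $m\ge1$. We use labels $a_\ell,b_\ell,c_\ell$ for the *levels* $\ell=1,\dots,m$, two values $\mathsf{on}$ and $\mathsf{off}$, and fillers $y,z$. A *table* is a function $T:\{0,1\}^m\to\{\mathsf{on},\mathsf{off}\}$.

We associate a pattern $Q_u$ with each bit string $u$ of length at most $m$. If $|u|=m$, then $Q_u$ is the single node $//T(u)$. If $|u|=\ell-1<m$, then

$$Q_u=//a_\ell\,[\,.//c_\ell\,Q_{u0}\,]\,[\,*/*/b_\ell\,Q_{u1}\,].$$

In words, an $a_\ell$ node must have a $c_\ell$ descendant with $Q_{u0}$ below it. It must also have a $b_\ell$ descendant at distance exactly three with $Q_{u1}$ below it. Let $Q_T$ be the pattern for the empty string.

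### 3.1 Checking a Table

Define

$$U_{m+1}=(\mathsf{on},\mathsf{off}),\qquad U_\ell=a_\ell(z^2(b_\ell(c_\ell(U_{\ell+1})))).$$

By induction, $U_\ell\models Q_u$ whenever $|u|=\ell-1$, whatever the table.

A *check* is a pair $(\sigma,v)$ with $\sigma\in\{0,1,\forall,\exists,?\}^m$ and $v\in\{\mathsf{on},\mathsf{off}\}$. To run it, first replace each $?$ independently by 0 with probability $\delta$ and by 1 otherwise. Then fix or quantify the bits $u_1,\dots,u_m$, in this order, as $\sigma$ prescribes. The table *passes* if the resulting quantified statement "$T(u)=v$" is true.

We represent the check by a tree $G(\sigma,v)$. Start with $H$ equal to the leaf $v$. For $\ell=m,\dots,1$, replace $H$ as follows, where $a,b,c$ are the labels of level $\ell$ and $U=U_{\ell+1}$.

| $\sigma_\ell$ | new tree |
|---|---|
| $0$ | $a(c(H),\ z^2(b(U)))$ |
| $1$ | $a(c(U),\ z^2(b(H)))$ |
| $\forall$ | $a(z^2(b(c(H))))$ |
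| $\exists$ | $a(c(U),\ a(z(\,b(c(H)),\ z(b(U))\,)))$ |
| $?$ | $a(c(U),\ a(d(\,b(c(H)),\ z^2(b(U))\,)))$ |

Each row uses $H$ once, so $|G(\sigma,v)|=O(m^2)$.

**LEMMA 3.1.** *Read each deleted $d$ as the bit 0 and each surviving $d$ as the bit 1. An outcome of $\pi(G(\sigma,v))$ satisfies $Q_T$ if and only if $T$ passes $(\sigma,v)$ with these bits.*

PROOF. Let $|u|=\ell-1$, and let $E_i$ say that the outcome of $H$ satisfies $Q_{ui}$. Neither $H$ nor $U$ contains a label of level $\ell$, and $U$ satisfies both $Q_{u0}$ and $Q_{u1}$. So the first three trees satisfy $Q_u$ exactly when $E_0$, $E_1$ and $E_0\wedge E_1$ hold, respectively.

In the $\exists$ tree, the only $b$ at distance three from the outer $a$ is the one above $H$. Since $c(U)$ is available, the outer $a$ matches exactly when $E_1$ holds. The inner $a$ has $b(U)$ at distance three, and its only $c$ descendant is the one above $H$. It matches exactly when $E_0$ holds. This gives $E_0\vee E_1$.

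In the $?$ tree, the two $b$ nodes are at distances 3 and 5 from the outer $a$ if $d$ survives. Then only the outer $a$ can match, and the condition is $E_1$. If $d$ is deleted, the distances are 2 and 4. Then only the inner $a$ can match, and the condition is $E_0$.

The lemma follows by downward induction on $\ell$. □

EXAMPLE 1. Let $m=1$, $T(0)=\mathsf{on}$ and $T(1)=\mathsf{off}$. Then $Q_T$ is `//a[.//c//on][*/*/b//off]`. It holds in $\pi(G(?,\mathsf{on}))$ exactly when $d$ is deleted, that is, when the check reads $T(0)$.

### 3.2 Forcing a Table

A wrapper need not have the form $Q_T$. We force it to contain such a pattern by using $m+2$ *format trees*, which it must match, and a *decoy*, which it must avoid. The format trees are:

- $F_0=U_1$.
- For $1\le\ell\le m$, $F_\ell$ is $U_1$ with its subtree $U_\ell$ replaced by $a_\ell(c_\ell(U_{\ell+1}),\,z^2(b_\ell(U_{\ell+1})))$.
- $F_{m+1}$ is $U_1$ with every $z$ relabeled $y$ and a new $y$ node placed directly above each $a_\ell$.

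For $\ell\le m$, let $J_\ell$ be $U_\ell$ with its root relabeled $z$. Let $J_{m+1}$ and $N_{m+1}$ both be a single leaf $z$. With the same abbreviations as before, define the forest $N_\ell=(J_\ell,M_\ell)$, where

$$M_\ell=a\Big(c(U),\ \hat a\big(z(U),\ \hat z\big(z(U),\ z(b(U)),\ \hat b(J_{\ell+1},\hat c(N_{\ell+1}))\big)\big)\Big).$$

The hats only name particular nodes and are not part of the labels. The decoy is $N_1$. It has $O(m^2)$ nodes.

**LEMMA 3.2.** *(a) $N_1\not\models Q_T$ for every table $T$.*

*(b) Suppose $q$ embeds in $F_0,\dots,F_{m+1}$ but not in $N_1$. Then there is a table $T$ such that every forest satisfying $q$ satisfies $Q_T$. Moreover, $q$ has at least $2^m$ descendant steps.*

PROOF. (a) We show by downward induction that $N_\ell\not\models Q_u$ when $|u|=\ell-1$. This is clear for $\ell=m+1$. For $\ell\le m$, the label $a_\ell$ occurs in $N_\ell$ only at the root of $M_\ell$ and at $\hat a$. A match at the root must use $\hat b$, which requires $N_{\ell+1}\models Q_{u1}$, because $J_{\ell+1}$ is one of the trees of $N_{\ell+1}$. A match at $\hat a$ must use $\hat c$, which requires $N_{\ell+1}\models Q_{u0}$. Both are excluded by induction.

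(b) Call the root of $q$ a *1-entry*. For $2\le\ell\le m+1$, call a node an *$\ell$-entry* if its parent is labeled $b_{\ell-1}$ or $c_{\ell-1}$. The format trees give three facts.

1. No node of $q$ is labeled $z$. This follows from $F_{m+1}$.
2. If $v$ is an $\ell$-entry, then $U_\ell\models q_v$. This follows from $F_{\ell-1}$.
3. An $\ell$-entry labeled $a_\ell$ has axis `//`, and so does each of its children labeled $c_\ell$. This follows from $F_{m+1}$.

An $(m+1)$-entry is *good* if it is labeled $\mathsf{on}$ or $\mathsf{off}$. For $\ell\le m$, an $\ell$-entry $v$ is *good* if it is labeled $a_\ell$ and both of the following hold:

- (i) Some child of $v$ is labeled $c_\ell$ and has a good child.
- (ii) Some path of three `/` steps from $v$ ends at a node that is labeled $b_\ell$ and has a good child.

**Claim:** If an $\ell$-entry $v$ is not good, then either $J_\ell\models q_v$, or else $\ell\le m$, $v$ has axis `//` and $M_\ell\models q_v$.

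We use downward induction. For $\ell=m+1$, fact 2 shows that $v$ is a wildcard leaf, so $J_{m+1}\models q_v$. Now let $\ell\le m$. If $v$ is not labeled $a_\ell$, the embedding from fact 2 is also an embedding into $J_\ell$.

So assume $v$ is labeled $a_\ell$. It has axis `//` by fact 3. An embedding $\varphi$ of $q$ in $F_\ell$ sends $v$ to the root of $a(c(U),z^2(b(U)))$. Call a branch of $v$ *left* if $\varphi$ sends it into $c(U)$, and *right* otherwise. The induction hypothesis gives:

(†) If a node labeled $c$ has no good child, its subpattern can be embedded with that node at $\hat c$. The same holds for $b$ and $\hat b$.

*Suppose (i) fails.* Send $v$ to $\hat a$. The right branches embed in the copy $\hat z(z(b(U)))$ of $z^2(b(U))$. A left branch whose root is not labeled $c$ embeds in the child $z(U)$ of $\hat a$. A left branch whose root is labeled $c$ has axis `//` by fact 3, and goes to $\hat c$ by (†).

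*Suppose (ii) fails.* Send $v$ to the root of $M_\ell$. The left branches embed in $c(U)$. Call a node of a right branch *rigid* if it is reached from $v$ by `/` steps only. We place the right branches as follows.

- Rigid nodes at distance 1 or 2 are sent by $\varphi$ to $z$ nodes, so they are wildcards by fact 1. Send them to $\hat a$ and $\hat z$, respectively.
- A rigid node at distance 3 is labeled $b$ or $*$. In the first case, embed its subpattern at $\hat b$ by (†). In the second case, embed its subpattern at the child $z(U)$ of $\hat z$, following $\varphi$ inside $U$.
- Each remaining maximal subpattern has axis `//` and hangs from $v$ or from a rigid node at distance at most 2. Embed it in $\hat z(z(b(U)))$, following $\varphi$. This copy lies strictly below both $a$ nodes. If the parent is at distance 2, the subpattern lies within $b(U)$, which is strictly below $\hat z$.

This proves the claim.

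Since $N_1\not\models q$, the root of $q$ is good. Choose witnesses for (i) and (ii) recursively, recording the bit 0 for (i) and the bit 1 for (ii). Let $T(u)$ be the label reached along $u$. The witnesses define a map from $Q_T$ to $q$ that preserves non-wildcard labels, sends edges to edges, and sends `/` edges to `/` edges. Composing it with any embedding of $q$ gives an embedding of $Q_T$.

Finally, $F_\ell\models q$ shows that no $b_\ell$ node of $q$ lies below a $c_\ell$ node. So the two witnesses of each good entry have disjoint subpatterns. The chosen $a$ and $c$ nodes are therefore distinct. There are $2(2^m-1)\ge2^m$ of them, and all have axis `//` by fact 3. □

## 4. COMBINING TESTS IN ONE PAGE

For $K\ge2$, put $k=\lceil K^3/(\delta(1-\delta))\rceil$ and $D=2k+2$. Let $s$ be a new label. A *test suite* consists of nonempty forests $H_0,\dots,H_{K-1}$ and a nonempty decoy forest $N$, subject to these conditions:

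- The label $s$ does not occur, and $N$ contains no $d$.
- Each $d$ node in an $H_i$ has at least $D$ ancestors not labeled $d$.
- No $d$ node is a leaf or has a sibling labeled $d$. This is used only in Section 5.4.

For $\eta\in(0,1]$, a pattern $q$ is an *$\eta$-solution* if $N\not\models q$ and $\Pr[\pi(H_i)\not\models q]<\eta$ for every $i$. It is an *exact solution* if $N\not\models q$ and all these probabilities are zero.

A *separator* of a pair of forests $(R,E)$ is a pattern $q$ with $R\models q$ and $E\not\models q$. Its *value* is $\Pr[\pi(R)\models q]$. It is *perfect* if it holds in every outcome of $\pi(R)$ and in no outcome of $\pi(E)$.

### 4.1 Choosing a Test at Random

**LEMMA 4.1.** *From a test suite one can construct in polynomial time a pair $(R,E)$ such that:*

*(a) If the suite has an exact solution, then $(R,E)$ has a perfect separator.*

*(b) Every separator of value greater than $1-\gamma$, where $\gamma=\min(\delta,\eta/(2K))$, has a subpattern that is an $\eta$-solution.*

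PROOF. The tree $R$ begins with a *trunk*, a path of $2k+1$ nodes labeled $z,d,z,\dots,d,z$. Under the last trunk node we hang the trees $z^j(s(H_{j\bmod K}))$ for $j=0,\dots,k$. If $i$ trunk nodes are deleted, the $s$ node of the $j$-th tree has depth $D+j-i$. So exactly one $s$ node has depth $D$, and its children forest is an outcome of $\pi(H_{i\bmod K})$.

Each residue of $i$ modulo $K$ has probability at least $1/(2K)$. Indeed, every $K$-th root of unity $\omega\ne1$ satisfies

$$|1-\delta+\delta\omega|^2=1-\delta(1-\delta)|1-\omega|^2\le1-16\delta(1-\delta)/K^2 .$$

Hence $|\mathbb E\,\omega^i|\le e^{-8K}$. By Fourier inversion, each residue has probability at least $1/K-e^{-8K}\ge1/(2K)$.

Let $\Omega$ be the forest consisting of $R$ and all subtrees of $R$ rooted at depth $D+1$. Put

$$E=z^{D-1}\big(s(N),\ z(\Omega)\big).$$

(a) Take the path `/*/…/*/s` with $D-1$ wildcards, and attach an exact solution as a branch of $s$. This pattern holds in every outcome of $\pi(R)$. In $\pi(E)$ the nodes of $\Omega$ always stay deeper than $D$. So the only $s$ at depth $D$ has children forest $N$, and the pattern fails.

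(b) Let $q$ be such a separator. Call a node *anchored* if it and all its ancestors have axis `/`. Embeddings preserve the depth of anchored nodes.

For a fixed $h\le D$, the probability that $\pi(R)$ has a $d$ at depth $h$ is at most $1-\delta$. To see this, note that such a $d$ must lie on the trunk. So some trunk $z$ must land at depth $h-1$, and the $d$ just below it must survive. The landing events for different $z$ nodes are disjoint, and each is independent of the fate of the next $d$.

Since $q$ has value greater than $1-\delta$, no anchored node of depth at most $D$ is labeled $d$. As $R\models q$, anchored nodes of depth less than $D$ are labeled $z$ or $*$, and those of depth $D$ are labeled $z$, $*$ or $s$.

Suppose $N$ satisfies every branch of every anchored $s$ node of depth $D$. Then we can embed $q$ in $E$:

- Anchored nodes of depth less than $D$ go to the initial path.
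- Anchored $s$ nodes of depth $D$ go to the root of $s(N)$.
- Other anchored nodes of depth $D$ go to the root of $z(\Omega)$. Their branches embed in $\Omega$ because $R\models q$.
- Each remaining maximal subpattern has axis `//`, and goes to the copy of $R$ in $\Omega$.

This contradicts $E\not\models q$. So some anchored $s$ node of depth $D$ has a branch $q'$ with $N\not\models q'$. Whenever $\pi(R)\models q$, the forest under the $s$ at depth $D$ satisfies $q'$. Deletions inside that forest are independent of the trunk. Hence, for every $j$,

$$\frac1{2K}\Pr[\pi(H_j)\not\models q']\le\Pr[\pi(R)\not\models q]<\frac{\eta}{2K}.\qquad\square$$

### 4.2 Amplifying the Gap

We now square the value while roughly doubling the size. To keep the second forest small, we maintain a compact substitute for the first. Say that $V$ *covers* $R$ if some label-preserving map from $R$ to $V$ sends roots to roots and children to children. Then every pattern that holds in $R$ holds in $V$.

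Let $R,E,V$ be nonempty forests such that $V$ covers $R$. With new labels $f_0,f_1$, define

$$R'=z\big(z(f_0,R),\,z(f_1,R)\big),\qquad V'=z\big(z(f_0,f_1,V)\big),$$

$$E'=\Big(z\big(z(f_0,E),\,z(f_1,V)\big),\ \ z\big(z(f_0,V),\,z(f_1,E)\big)\Big).$$

Then $V'$ covers $R'$.

**LEMMA 4.2.** *(a) If $(R,E)$ has a perfect separator, so does $(R',E')$.*

*(b) For $\rho\ge0$, every separator of $(R',E')$ of value greater than $\rho^2$ has a subpattern that is a separator of $(R,E)$ of value greater than $\rho$.*

PROOF. First observe that a separator of $(R,E)$ cannot embed in the single leaf $f_i$. It uses only labels of $R$, so it would be a lone wildcard, which $E$ satisfies.

(a) Take the pattern $/z[z[f_0]][z[f_1]]$, and attach a perfect separator as a second branch of each inner $z$. The result holds in every outcome of $\pi(R')$. In each tree of $\pi(E')$, one inner $z$ is forced onto the parent of the copy of $\pi(E)$, where the separator fails.

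(b) Let $q$ be such a separator and let $\varphi$ embed it in $R'$. Let $x_i$ be the parent of $f_i$ in $R'$. We claim that for $i=0,1$ there is a node $u_i$ with $\varphi(u_i)=x_i$ that has a child labeled $f_i$ and a branch $q_i$ separating $(R,E)$.

Suppose this fails for $i=0$. We embed $q$ in the first tree of $E'$. Outside the subtree of $x_0$, follow $\varphi$ and the covering map. It remains to place each maximal subpattern $q_u$ that $\varphi$ sends into the subtree of $x_0$.

- If $\varphi(u)$ is the leaf $f_0$, send $u$ to $f_0$.
- If $\varphi(u)$ lies in the copy of $R$, then $u$ has axis `//`. Move $q_u$ to $V$.
- If $\varphi(u)=x_0$ and $u$ has no child labeled $f_0$, move $q_u$ to $z(f_1,V)$. Wildcards that were sent to $f_0$ go to $f_1$.
- Otherwise, by our supposition, each branch of $u$ that $\varphi$ sends into $R$ also embeds in $E$. Embed $q_u$ in $z(f_0,E)$.

This contradicts $E'\not\models q$. The case $i=1$ is symmetric, which proves the claim.

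Neither $u_i$ is the root of $q$, since their images under $\varphi$ are siblings. An embedding in $\pi(R')$ must therefore send $u_i$ to a proper ancestor of $f_i$ other than the root, that is, to $x_i$. By the first observation, $q_i$ then holds in the $i$-th copy of $\pi(R)$. The two copies are independent, so the value of $q$ is at most the product of the values of $q_0$ and $q_1$. □

**LEMMA 4.3.** *Fix $\varepsilon\in(0,1)$ and $\eta\in(0,1]$. From a test suite one can construct in polynomial time a page $X$ with $n$ nodes and a target $x$ such that:*

*(a) If the suite has an exact solution $Q$, then $X$ has a perfect wrapper. If $Q$ has only `/` axes and at most $|H_0|$ nodes, this wrapper has only `/` axes and at most $n$ nodes.*

*(b) Every effective wrapper $w$ with $Rob(w)>2^{-n^{1-\varepsilon}}$ has a subpattern that is an $\eta$-solution.*

PROOF. Take $(R,E)$ and $\gamma$ from Lemma 4.1, and put $S=|R|+|E|$. Starting from $V=R$, apply the squaring construction $j$ times to obtain $R_j,E_j,V_j$. Let

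$$X=z\big(z(R_j),\,z(E_j)\big),$$

and let $x$ be the first child of the root. The sizes satisfy

$$|V_i|=|R|+4i,\qquad |R_{i+1}|=2|R_i|+5,\qquad |E_{i+1}|=2|E_i|+2|V_i|+10.$$

So $n\le AS2^j$ for an absolute constant $A$. Choose the least $j$ with $2^{j\varepsilon}\ge AS/\gamma$. Then $n$ is polynomial in the size of the suite, and

$$n^{1-\varepsilon}\le AS\,2^{j(1-\varepsilon)}\le\gamma2^j.\tag{1}$$

(a) Take `/z/z`, with the second node as output, and attach to that node the perfect separator of $(R_j,E_j)$. None of our constructions introduces a `//` axis beyond those in copies of $Q$. If $|Q|\le|H_0|$, the separator from Lemma 4.1 has $D+|Q|\le|R|$ nodes, and its size then follows the same recurrence as $|R_i|$.

(b) Every branch of the output node of $w$ holds in $R_j$. If all of them held in $E_j$, we could move the output to the sibling of $x$, and $w$ would not be effective. So some branch separates $(R_j,E_j)$. Its value is at least $Rob(w)$, which by (1) exceeds $2^{-\gamma2^j}\ge(1-\gamma)^{2^j}$. Apply Lemma 4.2(b) $j$ times, and then Lemma 4.1(b). □

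## 5. HARDNESS OF WRAPPER SELECTION

Throughout this section, the rational $\delta\in(0,1)$ and $\varepsilon\in(0,1)$ are fixed.

### 5.1 The Most Robust Wrapper

We use the scaled-up PCP theorem, $\mathrm{NEXP}=\mathrm{PCP}[\mathrm{poly},O(1)]$ ([2, 3, 4]; see [1, Chapter 11]). It states that every $L\in\mathrm{NEXP}$ has a constant $\kappa$ and a polynomial-time verifier of the following kind. Given an input $I$ and polynomially many fair coins, the verifier computes addresses $p_1,\dots,p_\kappa$ of polynomial length and a predicate on $\kappa$ bits. A *proof* $P$ assigns a bit to each address, and is accepted if $P(p_1),\dots,P(p_\kappa)$ satisfy the predicate. If $I\in L$, some proof is always accepted. If $I\notin L$, every proof is rejected with probability at least $1/2$.

**THEOREM 2.** *Given a page with $n$ nodes and one target, it is NEXP-hard to distinguish between the following cases:*

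- *Some wrapper is perfect.*
- *Every effective wrapper has $Rob\le2^{-n^{1-\varepsilon}}$.*

*In particular, the decision problem of Theorem 1(b) is NEXP-complete.*

PROOF. Fix $L\in\mathrm{NEXP}$ and an input $I$.

**A circuit.** Let $r$ be a string of independent bits, each equal to 0 with probability $\delta$. We extract fair coins from $r$ by von Neumann's rule: in each block of pairs, output the first bit of the first unequal pair. With $|r|$ polynomial, all blocks succeed with probability at least $1/2$. Conditioned on success, the outputs are uniform and independent. We extract the verifier's coins and $\kappa$ further bits $e_1,\dots,e_\kappa$.

Define a polynomial-size circuit $C(p,e,r)$, where $p$ is an address and $e$ is a bit. If extraction fails, or if the predicate accepts $(e_1,\dots,e_\kappa)$, then $C=1$. Otherwise $C=1$ exactly when $(p,e)=(p_i,1-e_i)$ for some $i$.

Say that $r$ *refutes* $P$ if $C(p,P(p),r)=0$ for all $p$. This happens exactly when extraction succeeds, $e_i=P(p_i)$ for all $i$, and the verifier rejects. So if $I\in L$, some proof is never refuted. If $I\notin L$, every proof is refuted with probability at least $\eta=2^{-\kappa-2}$.

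**The checks.** Using variables $g$ for the gates, write a CNF $\Phi$ without tautological clauses such that $C(p,e,r)=1$ if and only if $\exists g\,\Phi(p,e,r,g)$. Tables are indexed by $u=(p,e,r,g)$, in this order, and $m=|u|$. We use these checks:

- (C0) $(\exists^{|p|}\ \exists\ ?^{|r|}\ \exists^{|g|},\ \mathsf{on})$.
- (C1) $(\forall^{|p|}\ \exists\ \forall^{|r|+|g|},\ \mathsf{off})$.
- (C2) For each clause of $\Phi$, the check with value $\mathsf{off}$ that fixes the clause's variables to their falsifying values and has $\forall$ elsewhere.

Let $G_0$ be the tree of (C0), and put $H_0=z^D(G_0)$. The other $H_i$ are the trees of (C1) and (C2) and the format trees. The decoy is $N_1$. Only $H_0$ contains $d$, so this is a test suite. The padding $z^D$ does not affect whether a pattern $Q_T$ holds. We apply Lemma 4.3 to this suite.

**Completeness.** Let $I\in L$, and let $P$ be a proof that is never refuted. Set $T(p,e,r,g)=\mathsf{on}$ exactly when $e=P(p)$ and $\Phi(p,e,r,g)$ holds. This table passes (C2) by definition. It passes (C1) by choosing $e=1-P(p)$. It passes (C0) for every $r$, since $r$ does not refute $P$. By Lemmas 3.1 and 3.2(a), together with the fact that $Q_T$ embeds in every format tree, $Q_T$ is an exact solution. So a perfect wrapper exists.

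**Soundness.** Suppose some effective wrapper has $Rob>2^{-n^{1-\varepsilon}}$. Then there is an $\eta$-solution $q$. It embeds in every $H_i$ with $i\ge1$, since these never change. Lemma 3.2(b) gives a table $T$ such that $q$ implies $Q_T$. By Lemma 3.1, $T$ passes (C1) and (C2), and fails (C0) with probability less than $\eta$.

By (C1), each address $p$ has a bit $e_p$ such that $T(p,e_p,\cdot,\cdot)$ is identically $\mathsf{off}$. Define $P(p)=1-e_p$. Every $\mathsf{on}$ entry then has $e=P(p)$, and satisfies $\Phi$ by (C2). So whenever $T$ passes (C0) with bits $r$, the string $r$ does not refute $P$. Thus $P$ is refuted with probability less than $\eta$, and $I\in L$. □

Since $\mathrm P\ne\mathrm{NEXP}$, applying the theorem with $\varepsilon/2$ shows that no polynomial-time algorithm estimates the best robustness within a factor $2^{n^{1-\varepsilon}}$. Theorem 1(a) achieves the factor $(1-\delta)^{-n}$.

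### 5.2 The Size of Robust Wrappers

The preference for minimal wrappers in [7] rests on the expectation that short expressions break less often. In the worst case, all short effective wrappers are fragile while a long one never breaks.

**THEOREM 3.** *There are a constant $\alpha>0$ and arbitrarily large pages with the following property, where $n$ is the number of nodes. Some wrapper is perfect, but every effective wrapper with fewer than $2^{n^\alpha}$ descendant steps has $Rob\le2^{-n^{1-\varepsilon}}$.*

PROOF. Apply Lemma 4.3 with $\eta=1$ to the suite $F_0,\dots,F_{m+1}$ with decoy $N_1$. Every $Q_T$ is an exact solution. Every 1-solution has at least $2^m$ descendant steps by Lemma 3.2(b). Finally, $n$ is polynomial in $m$. □

### 5.3 When a Short Perfect Wrapper Exists

**THEOREM 4.** *Consider pages with $n$ nodes that have a perfect wrapper with at most $n$ nodes and only `/` axes. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, on every such page, an effective wrapper with $Rob>2^{-n^{1-\varepsilon}}$.*

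PROOF. Take a CNF with $K\ge2$ nonempty clauses. Let $\Lambda$ be the set of all literals over its variables, used as labels. For $\Lambda'\subseteq\Lambda$, let $B(\Lambda')$ be a root $z$ with one leaf $z$ and one leaf for each literal of $\Lambda'$. Let $H_i$ list the trees $B(\Lambda\setminus\{\neg\lambda\})$ for the literals $\lambda$ of clause $i$. Let $N$ list the trees $B(\Lambda\setminus\{v,\neg v\})$ for the variables $v$. Apply Lemma 4.3 with $\eta=1$.

If $\lambda_1,\dots,\lambda_t$ are the true literals of a satisfying assignment, then $/z[\lambda_1]\cdots[\lambda_t]$ is an exact solution with at most $|H_0|$ nodes. So the page meets the promise.

Conversely, let $q$ be a 1-solution. It mentions a literal of every variable $v$. Otherwise its embedding in $H_0$ would give an embedding in $B(\Lambda\setminus\{v,\neg v\})$, by moving wildcards to the leaf $z$ where needed. Make one mentioned literal of each variable true. Since $H_i\models q$, clause $i$ has a literal whose negation is not mentioned, and that literal is true.

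So trying every subpattern of the algorithm's output finds a satisfying assignment whenever one exists. □

### 5.4 Child Positions

Now allow any wrapper node to carry a position, as in `td[2]` or `*[2]`. The test $\lambda[i]$ requires the image to be the $i$-th node labeled $\lambda$ among its siblings. The test $*[i]$ requires it to be the $i$-th among all its siblings. A second training page makes these tests useless.

**THEOREM 5.** *The hardness statement of Theorem 2, and Theorems 3 and 4, hold for wrappers with positions when there are two training pages. Here $n$ is their total size, wrappers must be effective on both, and robustness is measured on the first.*

PROOF. Let $X$ be the page from Lemma 4.3, and let $\Delta=O(S)$ be its largest number of children. No $d$ node of $X$ is a leaf or has a sibling labeled $d$. We add leaves under every internal node in two ways, using new labels $y_1,y_2$.

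- For $X_1$, append leaves until each label other than $d$ that occurs among the children occurs exactly $\Delta$ times. Then append $y_1$ leaves until there are exactly $\Delta^2$ children.
- For $X_2$, prepend $\Delta^2$ leaves for each label other than $d$ that occurs among the children. Also prepend $\Delta^2$ leaves labeled $y_2$.

Both pages keep the target $x$. Their total size is $O(S^42^j)$, so a larger choice of $j$, with $2^j$ still polynomial, restores $n^{1-\varepsilon}\le\gamma2^j$.

Every outcome of $\pi(X_1)$ or $\pi(X_2)$ *folds* onto the corresponding outcome of $\pi(X)$. The fold fixes the original nodes and sends each added leaf to an original sibling, with the same label unless that label is $y_1$ or $y_2$. Such a sibling exists because only $d$ nodes are deleted and none is a leaf. Folding preserves embeddings of patterns that use neither $y_1$ nor $y_2$. The perfect wrapper from Lemma 4.3 is such a pattern, and its output cannot map to a leaf. So it is perfect on both new pages.

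Now let $w$ be effective on both pages. It uses neither $y_1$ nor $y_2$, and its positions are at most $\Delta^2$. If its root is not the output, then every embedding that selects $x$ sends that root to the root of the page. In that case give it axis `/` and remove its position. This adds no answers and does not affect whether $x$ is selected in any outcome.

Consider an embedding in $X_2$ that selects $x$. Every original non-root node has position above $\Delta^2$ among all its siblings, and also among equally labeled siblings unless it is labeled $d$. So each node of $w$ that still has a position is either labeled $d$ or is a leaf other than the output.

Removing these positions does not change $w(X_1)$. A position on $d$ must equal 1, and is vacuous in $X_1$. A leaf can always be moved to a sibling with the required position, because the numbers of children in $X_1$, in total and for each label in question, are the same wherever they are nonzero.

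We obtain a position-free wrapper $w'$ that is effective on $X_1$, is at least as robust as $w$, and has no more descendant steps. By folding, $w'$ is effective on $X$ and has the same value of $Rob$ there. So Lemma 4.3(b) applies to $w'$, and the three proofs go through. □

### 5.5 Discussion

These are worst-case results. The depth and alphabet of our pages grow with $n$, so the theorems do not conflict with the good performance reported in [7] on real sites. Our wrapper language contains the query used in the #P-hardness proof of [7]. It omits the sibling axes that [7] uses for anchor texts, as well as upward axes, union and negation. We prove no lower bound for those extensions.

## 6. RELATED WORK

The robustness measure and the selection framework are due to Dalvi, Bohannon and Sha [7]. Parameswaran et al. [11] give optimal extraction schemes under adversarial and probabilistic change. Their wrappers are procedures that compare the new page with the old one, so our bounds for queries do not apply to them. Furche et al. [8] induce robust wrappers in a restricted XPath fragment, and observe that optimal induction is infeasible in their setting. We know of no earlier classification of the problem of maximizing the robustness measure of [7] over tree patterns.

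A second line of work fits queries to explicitly listed examples. Staworko and Wieczorek [12] show that negative examples make consistency intractable for path and twig queries, and that inclusion-minimal consistent twigs can be exponentially large. The SAT encoding in Theorem 4 is in the spirit of such consistency reductions. Cohen and Weiss [6] classify many variants of tree-pattern learning on graphs. The closest optimization problem is that of Liu and Li [9], who maximize the number of accepted positive examples while rejecting all negative ones. Fitting is EXPTIME-complete for tree-shaped conjunctive queries over relational instances, and coNEXP-complete for general conjunctive queries; see [5]. In our single-page setting, fitting takes polynomial time and has linear-size solutions. The hardness and the exponential size both come from asking for robustness.

Two of our devices adapt known ideas. Miklau and Suciu [10] express disjunction by letting a pattern match at different heights along a path, with side subtrees that satisfy the unused alternatives. Our $\exists$ tree follows that idea, and our format trees resemble the short and stretched canonical models of [10, 12]. Lemma 3.2 is analogous to the relativized homomorphism dualities of [5].

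## 7. CONCLUSION

For tree-pattern wrappers, maximizing robustness is NEXP-complete already with one training page and one volatile tag. No polynomial-time method improves substantially, in the worst case, on copying the page, and the only robust wrappers may be exponentially long.

Two questions remain. One is the exact complexity on pages of bounded depth. The other is whether sibling and upward axes change the picture.
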